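\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem*{condM}{Condition M}
\newtheorem*{condD}{Condition D}
\newtheorem*{condP}{Condition P}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{o_{\P}}
\newcommand{\Op}{O_{\P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Honest Bayesian inference for threshold exceedances under slow mixing and an arbitrary extreme value index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Carl, Padoan and Rizzelli (2025) proved that a linear adjustment of the Generalized Pareto (GP) posterior satisfies a Bernstein--von Mises theorem and has asymptotically honest credible regions, for $\beta$-mixing series with extreme value index $\gamma_0>-1/2$. We strengthen this theorem in two directions. First, strong mixing at any rate is enough. If the mixing coefficients are $O(l^{-b})$, the number of exceedances may be any $k=o(n^{b/(1+b)})$, and any $k=o(n)$ when $b>2$, subject only to a bias condition. For $b<2$ the exponent $b/(1+b)$ cannot be increased. Second, the index may be any real number. When $\gamma_0\le-1/2$ the posterior collapses onto a line, and no convergent linear adjustment can calibrate it. Restoring the uncertainty of the threshold gives one procedure that is honest for every $\gamma_0$, with a limiting covariance that is invariant under $\gamma_0\mapsto-1-\gamma_0$. We also treat extreme quantiles and inference from regression residuals.
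\end{abstract}

\section{Introduction}

Insurers, engineers and regulators need statements about events rarer than any in their records, and those records are usually serially dependent. The standard approach fits a GP distribution to the $k$ largest of $n$ observations. The likelihood is only approximate and ignores the dependence, so the error bars derived from it need justification.

For independent data the theory is well developed. Drees et al.\ (2004) proved asymptotic normality of the Maximum Likelihood Estimator (MLE) for $\gamma_0>-1/2$. Zhou (2010) extended this to $\gamma_0>-1$ and proved inconsistency below $-1$; see Smith (1985) for the underlying non-regular parametric theory. Dombry et al.\ (2025) obtained a Bernstein--von Mises (BvM) theorem for $\gamma_0>-1/2$.

For time series, the usual tool is the weighted approximation of the tail quantile process under $\beta$-mixing (Drees, 2003; Davison et al., 2023). Central limit theorems for tail sums under strong mixing go back to Rootz\'en et al.\ (1998). The work closest to ours is Carl, Padoan and Rizzelli (2025), hereafter CPR. They rescale the GP posterior in the manner of Chandler and Bate (2007); see also Ribatet et al.\ (2012) and Shaby (2014). Their Theorem 3.1 gives contraction at rate $\sqrt k$, a BvM theorem, and credible regions that are \emph{honest}, meaning that their coverage tends to the nominal level. It requires $\beta$-mixing and $\gamma_0>-1/2$.

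We prove all three conclusions in a much larger setting (Theorem \ref{th:main}), and our contribution has two parts.

The first concerns dependence. When $\beta(l)\asymp l^{-b}$, the standard block conditions force $n^{2/(1+b)}\ll k\ll n^{b/(1+b)}$, which is impossible for $b\le2$. We replace $\beta$-mixing by strong mixing, remove the lower bound on $k$, and remove the upper bound too when $b>2$. For $b<2$ a stochastic volatility model shows that the remaining exponent is optimal (Proposition \ref{pr:sharp}). The proof avoids weighted approximations. It uses only variances and finite-dimensional limits of exceedance counts, and these need no coupling.

The second concerns the index. For $\gamma_0\le-1/2$ the Fisher information is infinite and the adjustment of CPR is undefined. The limiting posterior then has rank one, while the sampling covariance has rank two, because the GP likelihood treats the threshold as known. We put the missing uncertainty back and obtain a single procedure for all real $\gamma_0$. To our knowledge, no BvM theorem for threshold exceedances was available for $\gamma_0\le-1/2$, even under independence.

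Section \ref{sec:back} gives the setting and the likelihood theory, and Section \ref{sec:bayes} the Bayesian results. Proofs are in the Appendix. The paper contains no numerical study.

\section{Background}\label{sec:back}

\subsection{Statistical model and time series setting}

Let $(X_i)_{i\ge1}$ be strictly stationary, with continuous distribution function $F_0$ and quantile function $Q_0$, and put $U_i=1-F_0(X_i)$. Write $\phi_\gamma(t)=(t^{-\gamma}-1)/\gamma$. Here and below, the value at $\gamma=0$ is defined by continuity. We assume that $F_0$ lies in a domain of attraction: for some $\gamma_0\in\R$ and some positive function $a_0$,
\[
\lim_{v\downarrow0}\frac{Q_0(1-vt)-Q_0(1-v)}{a_0(1/v)}=\phi_{\gamma_0}(t),\qquad t>0 .
\]
Let $k=k_n\to\infty$ with $k/n\to0$, and set $a_n=a_0(n/k)$. The target is $\vartheta_0=(\gamma_0,a_n)^\top$. With $A_0=\mathrm{diag}(1,a_n)$, its normalised version is $\theta_0=A_0^{-1}\vartheta_0=(\gamma_0,1)^\top$.

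\begin{condM}
There are $t_0>1$, $\wt a_n>0$ and $b_n\in\R$ such that
\[
B_n(t)=\sqrt k\,t^{\gamma_0+1/2}\left|\frac{Q_0(1-kt/n)-b_n}{\wt a_n}-\phi_{\gamma_0}(t)\right|,\qquad k^{-2}\le t\le t_0,
\]
satisfies $\lim_{\epsilon\downarrow0}\limsup_n\sup_{t\le\epsilon}B_n(t)=0$ and $\sqrt k\,|\wt a_n/a_n-1|+\sup_tB_n(t)=O(1)$. We speak of the \emph{unbiased case} if this $O(1)$ is $o(1)$.
\end{condM}

Let $\alpha(l)=\sup|\P(A\cap B)-\P(A)\P(B)|$, the supremum being over $j\ge1$, $A\in\sigma(X_i:i\le j)$ and $B\in\sigma(X_i:i\ge j+l)$.

\begin{condD}\leavevmode
\begin{itemize}
\item[(a)] Either $k\,\alpha(\lceil\epsilon n/k\rceil)\to0$ for every $\epsilon>0$, or $l^2\alpha(l)\to0$ as $l\to\infty$.
\item[(b)] The limits $R_i(x,y)=\lim_{v\downarrow0}v^{-1}\P(U_1\le vx,\,U_{1+i}\le vy)$ exist for $i\ge1$ and $x,y\ge0$.
\item[(c)] There are $D\ge0$ and a summable sequence $\rho_i\ge0$ such that, for all small $v$ and all $i\ge1$, $\P(U_1\le v,\,U_{1+i}\le v)\le\rho_iv+Dv^2$.
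\end{itemize}
\end{condD}

The function $R_0(x,y)=\min(x,y)+\sum_{i\ge1}\{R_i(x,y)+R_i(y,x)\}$ is then finite, continuous and homogeneous of degree one.

\begin{rem}\label{rem:soc}
Condition M is a first-order condition with a rate. Suppose that the usual second-order condition holds, with rate function $\mathcal A$ and index $\rho\le0$. By de Haan and Ferreira (2006, Theorem 2.3.6), one can choose $\wt a_n=a_n\{1+O(\mathcal A(n/k))\}$ and $b_n$ so that, for every $\eta>0$,
\[
|\{Q_0(1-kt/n)-b_n\}/\wt a_n-\phi_{\gamma_0}(t)|\le C_\eta|\mathcal A(n/k)|\,t^{-\gamma_0-\rho-\eta},\qquad 0<t\le2 .
\]
(The constant term of the second-order limit is absorbed in $b_n$.) Hence Condition M holds if $\sqrt k\mathcal A(n/k)=O(1)$, and the unbiased case is implied by $\sqrt k\mathcal A(n/k)\to0$.
\end{rem}

\begin{rem}
CPR state their conditions in a supplement that we have not consulted. We compare with the standard $\beta$-mixing conditions to which they refer, in the form given by Davison et al.\ (2023, Condition B and Theorem 3.3). These consist of D(b), a version of D(c) for all rectangles, and block lengths $l=o(r)$ with
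\[
n\beta(l)/r\to0,\qquad rk/n\to0,\qquad r\log^2k/\sqrt k\to0 .
\]
The first two relations already imply D(a), since eventually $k\alpha(\lceil\epsilon n/k\rceil)\le n\beta(l)/r$. The third is a lower bound on $k$, which may conflict with the bias condition, and we do not need it. For every strongly mixing series, D(a) holds if $k$ grows slowly enough. If $\alpha(l)=O(l^{-b})$, it holds for all $k=o(n^{b/(1+b)})$, and for all $k=o(n)$ when $b>2$.
\end{rem}

\subsection{Preliminary results on likelihood-based inference}

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics and $E_i=X_{n-i+1,n}-X_{n-k,n}$ the excesses. For $\vartheta=(\gamma,\sigma)^\top$, the independence log-likelihood is
\[
\mathscr L_n(\vartheta)=-\log\sigma-\Big(1+\frac1\gamma\Big)\frac1k\sum_{i=1}^k\log\Big(1+\frac{\gamma E_i}\sigma\Big).
\]
We use it on the set
\begin{equation}\label{eq:sieve}
\Theta_n=\big\{(\gamma,\sigma)\in\R\times(0,\infty):\ e^{-\log^2k}\le1+\gamma E_1/\sigma\le e^{\log^2k}\big\}.
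\end{equation}
Let $\wh\vartheta_n=(\wh\gamma_n,\wh\sigma_n)^\top$ be any maximiser of $\mathscr L_n$ over $\Theta_n$. Put $\wh\theta_n=A_0^{-1}\wh\vartheta_n$ and $\wh A_n=\mathrm{diag}(1,\wh\sigma_n)$.

\begin{rem}
The restriction \eqref{eq:sieve} is very mild. If $\gamma_0>-1/2$, then $A_0^{-1}\Theta_n$ contains any ball of radius $O(k^{-1/2})$ about $\theta_0$ with probability tending to one, by Lemma \ref{lem:rep} and \eqref{eq:G}. It therefore has no asymptotic effect wherever the theorem of CPR applies.

In our generality some restriction is unavoidable. Moving maxima $X_i=\max(\xi_i,\dots,\xi_{i+q-1})$ of independent variables satisfy Condition D, and their sample maximum is attained $q$ times with probability tending to one. For $\gamma<-1$, the likelihood then behaves like $(\sigma+\gamma E_1)^{-q(1+1/\gamma)}$ as $\sigma\downarrow-\gamma E_1$. If $\gamma_0<-1$ and $q$ is large, this is not integrable near $\vartheta_0$. Likewise, a tie at the threshold makes the likelihood unbounded as $\sigma\downarrow0$ when $\gamma>k$.
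\end{rem}

The dependence enters the limit through two numbers,
\[
\omega_0=R_0(1,1),\qquad \omega_1=\int_0^1R_0(t,1)\,\frac{dt}t-\omega_0 .
\]
With $g=\max(1+\gamma,-\gamma)$, define
\begin{equation}\label{eq:Sigma}
\Sigma(\gamma,\omega_0,\omega_1)=
\begin{pmatrix}g^2\omega_0&g^2\omega_1-g\omega_0\\ g^2\omega_1-g\omega_0&(1+g^2)\omega_0-2g\omega_1\end{pmatrix},
\qquad \Sigma_0=\Sigma(\gamma_0,\omega_0,\omega_1).
\end{equation}
For $\gamma_0>-1/2$ this is the matrix in Proposition 2.4 of CPR. For $\gamma_0\le-1/2$ it is their matrix evaluated at $-1-\gamma_0$.

\begin{theo}\label{th:mle}
Let $\gamma_0\in\R$ and assume Conditions M and D. Then $\Sigma_0$ is positive definite and $\sqrt k(\wh\theta_n-\theta_0)=\Op(1)$. In the unbiased case, $\sqrt k(\wh\theta_n-\theta_0)\stackrel d\to\cN(0,\Sigma_0)$.
\end{theo}

To estimate $\Sigma_0$ we use disjoint blocks, as do Davison et al.\ (2023) and CPR. Take any $m\to\infty$ with $mk/n\to0$, and form $\lfloor n/m\rfloor$ consecutive blocks of length $m$. Let $\wh N_j(t)$ count the observations in block $j$ that exceed $X_{n-\lfloor kt\rfloor,n}$, and put $\wh R_n(t)=k^{-1}\sum_j\wh N_j(t)\wh N_j(1)$. Define $\wh\Sigma_n$ by replacing $\gamma_0$ and $R_0(\cdot,1)$ in $\Sigma_0$ with $\wh\gamma_n$ and $\wh R_n$.

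\begin{prop}\label{pr:var}
Under Condition D, $\wh R_n(1)=\omega_0+\op(1)$, and for every $\gamma>-1/2$,
\[
\int_0^1t^{\gamma-1}|\wh R_n(t)-R_0(t,1)|\,dt=\op(1).
\]
If Condition M also holds, then $\wh\Sigma_n=\Sigma_0+\op(1)$.
\end{prop}

\section{Bayesian inference}\label{sec:bayes}

\subsection{Marginal tail risk estimation}

Let $\pi_n$ be a prior density on $\R\times(0,\infty)$, possibly improper and data dependent. For $\theta=(\gamma,\sigma)^\top$, put $\bar\pi_n(\theta)=\pi_n(A_0\theta)/\pi_n(\vartheta_0)$ and $\varpi(\theta)=2+|\gamma|+\sigma+|\log\sigma|$.

\begin{condP}
For every $\eta>0$ there is $\epsilon>0$ such that $\sup_{\|\theta-\theta_0\|\le\epsilon}|\bar\pi_n(\theta)-1|\le\eta$ with probability tending to one. Moreover, $\int\bar\pi_n\varpi^{-d_0}\,d\theta=\Op(1)$ for some $d_0\ge0$.
\end{condP}

This covers the priors of Dombry et al.\ (2025, Condition 2), and the prior $1/\sigma$ on the whole half-plane. The pseudo-posterior is
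\[
\Pi_n(d\vartheta)\propto\exp\{k\mathscr L_n(\vartheta)\}\,\pi_n(\vartheta)\,\one_{\Theta_n}(\vartheta)\,d\vartheta .
\]
Its limiting covariance is
\[
J_0=\binom{\gamma_0}1\binom{\gamma_0}1^{\!\top}+(1+2\gamma_0)_+\binom1{-1}\binom1{-1}^{\!\top}.
\]

\begin{prop}\label{pr:naive}
Under Conditions M, D and P, the law of $\sqrt k\wh A_n^{-1}(\vartheta-\wh\vartheta_n)$ under $\Pi_n$ converges weakly, in probability, to $\cN(0,J_0)$. If $\gamma_0>-1/2$, the convergence holds in total variation.
\end{prop}

For $\gamma_0>-1/2$, $J_0$ is the inverse Fisher information. For $\gamma_0\le-1/2$ it has rank one, so no convergent linear adjustment of $\Pi_n$ can produce the covariance $\Sigma_0$.

\subsubsection{Constructing a posterior with honest credible regions}

The true exceedance probability of $X_{n-k,n}$ is $Tk/n$, where $T=1+\Op(k^{-1/2})$. The excesses are thus informative about $a_nT^{-\gamma_0}$ rather than $a_n$. Allowing for this source of error is familiar in applied work (Coles, 2001, Ch.~4). Here it supplies exactly the missing direction: with $e_2=(0,1)^\top$,
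\begin{equation}\label{eq:ident}
J_0+\gamma_0^2e_2e_2^\top=\Sigma(\gamma_0,1,0)\qquad\text{for every }\gamma_0\in\R .
\end{equation}
The right-hand side is the sampling covariance under independence.

Draw $\vartheta\sim\Pi_n$ and, independently, $N\sim\cN(0,1)$. Let $\Pi_n^\star$ be the law, given the data, of
\begin{equation}\label{eq:adj}
\vartheta^\star=\wh\vartheta_n+\wh A_n\wh C_n\big\{\wh A_n^{-1}(\vartheta-\wh\vartheta_n)+k^{-1/2}\,\wh\kappa_nNe_2\big\}.
\end{equation}
The scalar $\wh\kappa_n$ and the matrix $\wh C_n$ are statistics such that, for some constants $\kappa$ and $C_0$,
\begin{equation}\label{eq:cal}
\wh\kappa_n=\kappa+\op(1),\qquad \wh C_n=C_0+\op(1),\qquad C_0(J_0+\kappa^2e_2e_2^\top)C_0^\top=\Sigma_0 .
\end{equation}
Two choices are of interest.
\begin{itemize}
\item Taking $\wh\kappa_n=0$ gives the construction of CPR, with $\wh C_n$ the inverse of their matrix and $\pi_n$ the pull-back of their prior under \eqref{eq:adj}. It can satisfy \eqref{eq:cal} only if $\gamma_0>-1/2$.
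\item Taking $\wh\kappa_n=\wh\gamma_n$ and $\wh C_n=\wh\Sigma_n^{1/2}\Sigma(\wh\gamma_n,1,0)^{-1/2}$ satisfies \eqref{eq:cal} for every $\gamma_0$, by \eqref{eq:ident}, Theorem \ref{th:mle} and Proposition \ref{pr:var}.
\end{itemize}

\begin{theo}\label{th:main}
Let $\gamma_0\in\R$. Assume Conditions M, D and P and \eqref{eq:cal}, and put $\theta^\star=A_0^{-1}\vartheta^\star$.
\begin{enumerate}
\item There is $M>0$ such that $\int(1+\|\theta^\star-\theta_0\|^2)^{Mk}\,d\Pi_n^\star=\Op(1)$. In particular, for every sequence $\epsilon_n\in(0,1]$,
\[
\Pi_n^\star(\|\theta^\star-\theta_0\|>\epsilon_n)=\Op\big(e^{-Mk\epsilon_n^2/2}\big).
\]
\item With the supremum taken over Borel sets $B\subset\R^2$,
\[
\sup_B\Big|\Pi_n^\star\big(\sqrt k(\theta^\star-\theta_0)\in B\big)-\cN\big(B;\sqrt k(\wh\theta_n-\theta_0),\Sigma_0\big)\Big|=\op(1).
\]
\item Let $\wt\mu_n$ and $\wt\Omega_n$ be the mean and covariance of $\Pi_n^\star$, and let $\alpha\in(0,1)$. In the unbiased case,
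\[
\P\big\{(\vartheta_0-\wt\mu_n)^\top\wt\Omega_n^{-1}(\vartheta_0-\wt\mu_n)\le\chi^2_{2,1-\alpha}\big\}\to1-\alpha ,
\]
and the equi-tailed $(1-\alpha)$-credible intervals for $\gamma_0$ and $a_n$ have coverage tending to $1-\alpha$.
\end{enumerate}
\end{theo}

The next result shows that the range of $k$ permitted by D(a) is the right one on the polynomial scale, even within the $\beta$-mixing class.

\begin{prop}\label{pr:sharp}
Let $0<b<2$, $b/(1+b)<\zeta<2/3$ and $k=\lfloor n^\zeta\rfloor$. There is a stationary series with $\gamma_0=1$ and $\beta(l)=O(l^{-b})$ that satisfies D(b), D(c) and the unbiased case of Condition M, and for which $\sqrt k(\wh\theta_n-\theta_0)$ is not bounded in probability. With the prior $1/\sigma$, part 1 of Theorem \ref{th:main} then fails for every choice of $(\wh\kappa_n,\wh C_n)$ that is bounded in probability.
\end{prop}

The boundary case $b=2$, $k\gtrsim n^{2/3}$ is not settled by these results.

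We turn to extreme quantiles. Let $n(1-\tau_E)\to c_E\in[0,\infty)$, and put $p=n(1-\tau_E)/k$ and $q_n=\int_1^{1/p}v^{\gamma_0-1}\log v\,dv$. Let $\wh Q_n=X_{n-k,n}+\wh\sigma_n\phi_{\wh\gamma_n}(p)$ and $\vartheta\sim\Pi_n$. If $\wh\gamma_n>-1/2+k^{-1/4}$, we rescale the induced posterior as CPR do:
\[
\mathscr Q=\wh Q_n+\wh\Upsilon_n^{1/2}\{X_{n-k,n}+\sigma\phi_\gamma(p)-\wh Q_n\},
\]
where $\wh\Upsilon_n$ is the positive part of $\Upsilon(\min(\wh\gamma_n,0),\wh R_n)$ and
\[
\Upsilon(\gamma,R)=(1+2\gamma)R(1)-2\gamma(1+\gamma)\int_0^1t^{\gamma-1}R(t)\,dt .
\]
Otherwise we extrapolate from the sample maximum:
\[
\mathscr Q=X_{n,n}+\sigma\big\{\phi_\gamma(p)-\phi_\gamma\big(\mathcal E/(\wh\eta_nk)\big)\big\}.
\]
Here $\mathcal E$ is an independent standard exponential variable and $\wh\eta_n$ estimates the extremal index.

\begin{cor}\label{cor:q}
Assume Conditions M, D and P. Equi-tailed intervals from the law of $\mathscr Q$ given the data are asymptotically honest for $Q_0(\tau_E)$ in each of the following situations.
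\begin{enumerate}
\item $\gamma_0>-1/2$, the unbiased case holds, $\log p=o(\sqrt k)$, and $Q_0(\tau_E)=b_n+\wt a_n\phi_{\gamma_0}(p)+o(a_nq_n/\sqrt k)$. The length is then $\Op(a_nq_n/\sqrt k)$.
\item $\gamma_0\le-1/2$, $\P(n\min_{i\le n}U_i>x)\to e^{-\eta_0x}$ for all $x>0$ and some $\eta_0\in(0,1]$, and $\wh\eta_n=\eta_0+\op(1)$. The length is then $\Op(a_nk^{\gamma_0})$.
\end{enumerate}
\end{cor}

By Remark \ref{rem:soc}, the expansion required in 1 holds under the second-order condition if $\sqrt k\mathcal A(n/k)\to0$ and either $\rho<0$ or $\gamma_0<0$.

\subsection{Dynamic tail risk estimation}

In the regression model $Y_i=v(\boldsymbol Z_i)+w(\boldsymbol Z_i)X_i$ considered by CPR, the innovations $X_1,\dots,X_n$ are not observed. They are replaced by residuals, with order statistics $\wh X_{i,n}$.

\begin{theo}\label{th:res}
Let $\gamma_0\in\R$, let the innovations satisfy Conditions M and D, and suppose that
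\begin{equation}\label{eq:res}
\max_{1\le i\le k+1}\sqrt k\,(i/k)^{\gamma_0+1/2}\,|\wh X_{n-i+1,n}-X_{n-i+1,n}|/a_n=\op(1).
\end{equation}
Then Theorem \ref{th:mle} holds for the MLE computed from the residuals. Under Condition P and \eqref{eq:cal}, Theorem \ref{th:main} holds for the posterior computed from the residuals.
\end{theo}

For $\gamma_0>-1/2$, \eqref{eq:res} is weaker than the unweighted condition in Section 3.2 of CPR, since it tolerates larger errors in the top residuals. Consistency of the adjustment, that is \eqref{eq:cal}, is an assumption here.

\appendix
\section{Proofs}

We write ``whp'' for ``with probability tending to one''. The letters $c$ and $C$ denote positive nonrandom constants that may change from line to line, and $\phi=\phi_{\gamma_0}$.

\subsection{Exceedance counts}

Put $r=\lceil\epsilon_nn/k\rceil$ under the first alternative in D(a), and $r=\lceil\epsilon_n\max(n/k,n^{1/3})\rceil$ under the second. Let $l=\lceil\epsilon_nr\rceil$. The quantity $(n/r)\alpha(l)$ is at most $\epsilon_n^{-1}k\alpha(\lceil\epsilon_n^2n/k\rceil)$ in the first case, and at most $\epsilon_n^{-5}l^2\alpha(l)$ in the second. So if $\epsilon_n\downarrow0$ slowly enough,
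\begin{equation}\label{eq:blocks}
l\to\infty,\quad l/r\to0,\quad r/n\to0,\quad (n/r)\alpha(l)\to0,\quad \min(rk/n,\,r/\sqrt k)\to0 .
\end{equation}
We use the inequality of Volkonskii and Rozanov (1959). If $\xi_1,\dots,\xi_q$ are complex variables of modulus at most one, depending on successive stretches of the series separated by at least $l$, then
\begin{equation}\label{eq:VR}
\Big|\E\prod_j\xi_j-\prod_j\E\xi_j\Big|\le16\,q\,\alpha(l).
\end{equation}

For $s,t\in[0,2]$, let
\[
N_j(t)=\sum_{i\le j}\one\{U_i\le kt/n\},\qquad K_{n,j}(s,t)=\frac n{jk}\,\mathrm{Cov}(N_j(s),N_j(t)).
\]
Call a sequence $j=j_n\to\infty$ \emph{admissible} if $\sup_{0<v\le2k/n}v^{-1}\sum_{i<j}\min\{v^2,\alpha(i)\}\to0$. This holds if $jk/n\to0$. It also holds for any $j$ if $i^2\alpha(i)\to0$, as one sees by splitting the sum at $\epsilon/v$. Hence all sequences between $r$ and $2r$ are admissible, and so is $r+m$ when $mk/n\to0$.

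\begin{lem}\label{lem:cov}\leavevmode
\begin{itemize}
\item[(i)] If $j$ is admissible, then $K_{n,j'}(t,t)\le Ct$ for all $j'\le j$ and $t\le2$, and
\[
\sup_{0<s\le t\le2}|K_{n,j}(s,t)/t-R_0(s/t,1)|\to0 .
\]
\item[(ii)] If $jk/n\le1$, then $\frac n{jk}\E[N_j(2)^2;\,N_j(2)>L^2]\le\varepsilon(L)+Cjk/n$ for all integers $L\ge1$, where $\varepsilon(L)\to0$ as $L\to\infty$.
\item[(iii)] $R_0(x,1)=o(\sqrt x)$ as $x\downarrow0$, and $|\omega_1|<\omega_0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $v=kt/n$ and $x=s/t$. By D(c), the covariance of $\one\{U_1\le xv\}$ and $\one\{U_{1+i}\le v\}$ has modulus at most $\rho_iv+(D+1)\min\{v^2,\alpha(i)\}$. Divided by $v$, it tends to $R_i(x,1)$ as $v\downarrow0$. The convergence is uniform in $x\le1$, since the functions are uniformly Lipschitz. The same holds with the two time points exchanged. Summing over the lags gives (i).

(ii) This is the usual way of deducing a Lindeberg condition from an anticlustering condition; see Kulik et al.\ (2019). Write $N=N_j(2)$ and expand $N^2$ as a sum over pairs of time points. By D(c), pairs more than $L$ apart contribute at most $C(jk/n)(\sum_{i>L}\rho_i+jk/n)$. The remaining pairs contribute at most
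\[
(2L+1)\,\E[N;N>L^2]\le3\E N^2/L\le C(jk/n)/L ,
\]
where D(c) is used again in the last step.

(iii) For $x\le1$,
\[
\E[N_j(x)N_j(1)]\le L^2\,\E N_j(x)+\{\E N_j(x)^2\;\E[N^2;N>L^2]\}^{1/2}.
\]
Divide by $jk/n$ and let $j\to\infty$ with $jk/n\to0$. This gives $R_0(x,1)\le L^2x+\{\omega_0x\,\varepsilon(L)\}^{1/2}$, and the first claim follows. By (i), $R_0$ is positive semidefinite, so $x\le R_0(x,1)\le\omega_0\sqrt x$. The upper bound is strict near $0$. Integrating against $dx/x$ gives $1\le\omega_0+\omega_1<2\omega_0$.
\end{proof}

Put $e_n(t)=k^{-1/2}\{N_n(t)-kt\}$. For a signed measure $\mu$ on $(0,2]$ with $\int\sqrt t\,|\mu|(dt)<\infty$, define
\[
e_n(\mu)=\int e_n\,d\mu,\qquad \|\mu\|_n^2=\max_{r\le j\le2r}\iint K_{n,j}\,d\mu\,d\mu .
\]
Then $\|\cdot\|_n$ is a seminorm, and $\|\mu\|_n\le C\int\sqrt t\,|\mu|(dt)$ by Lemma \ref{lem:cov}(i).

\begin{lem}\label{lem:clt}\leavevmode
\begin{itemize}
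\item[(i)] For every finite family $(\mu_j)$ and every $x>0$,
\[
\P\Big(\sum_je_n(\mu_j)^2>x\Big)\le\frac Cx\sum_j\|\mu_j\|_n^2+C\frac nr\alpha(l),
\]
where $C$ does not depend on the family or on its size.
\item[(ii)] For fixed $\mu$, $e_n(\mu)\stackrel d\to\cN(0,\iint R_0\,d\mu\,d\mu)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Partition $\{1,\dots,n\}$ into consecutive blocks with lengths in $[r,2r]$. Let $S$ be the contribution of the odd blocks to the vector $(e_n(\mu_j))_j$, and let $S'$ be its version with independent blocks. Then $\E\|S'\|^2\le\sum_j\|\mu_j\|_n^2$. The function $y\mapsto e^{-\|y\|^2/x}$ is a Gaussian average of the functions $y\mapsto e^{\mathrm i\langle\lambda,y\rangle}$, and \eqref{eq:VR} is uniform in $\lambda$. Therefore
\[
(1-e^{-1})\,\P(\|S\|^2>x)\le\E\big(1-e^{-\|S\|^2/x}\big)\le\E\|S'\|^2/x+16(n/r)\alpha(l).
\]
The even blocks are treated in the same way.

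(ii) By (i), we may assume that $\mu$ vanishes near $0$. Then $\sqrt k\,e_n(\mu)$ is a centred sum of the variables $\mu([nU_i/k,2])$, which are bounded by $C\one\{U_i\le2k/n\}$. Alternate blocks of lengths $r$ and $l$. By \eqref{eq:blocks} and \eqref{eq:VR}, the blocks of each kind may be treated as independent.

By Lemma \ref{lem:cov}(i), the small blocks have total variance $O(l/r)$ and the final incomplete block has variance $O(r/n)$. The total variance of the big blocks tends to $\iint R_0\,d\mu\,d\mu$. A big block contributes at most $C\min\{r,N_r(2)+rk/n\}/\sqrt k$ in modulus. Thus the Lindeberg condition is trivial where $r/\sqrt k\to0$, and follows from Lemma \ref{lem:cov}(ii) where $rk/n\to0$. By \eqref{eq:blocks}, this covers all cases.
\end{proof}

\subsection{A representation of the excesses}

The next lemma contains all that the likelihood analysis uses about the data. Write $\bar f=k^{-1}\sum_{i\le k}f(V_i)$ and $\xi_n(f)=\sqrt k(\bar f-\int_0^1f)$.

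\begin{lem}\label{lem:rep}
Under Conditions M and D there are random variables $s_n>0$ and $0<V_1\le\dots\le V_k\le1$ such that, whp, $E_i=s_n\phi(V_i)$ for all $i\le k$. They have the following properties.
\begin{itemize}
\item[(a)] $\max_i|V_i-i/k|=\Op(k^{-1/3})$ and $\max_i|\log(kV_i/i)|=\Op(1)$. Consequently $\bar f=\int_0^1f+\op(1)$ for every continuous $f$ that is $O(t^{-\nu})$ at zero with $\nu<1$.
\item[(b)] $\sqrt k(s_n/a_n-1)=\Op(1)$. In the unbiased case it equals $\gamma_0e_n(1)+\op(1)$.
\item[(c)] Let $f\in C^1(0,\infty)$ satisfy $f(1)=0$ and $|tf'(t)|\le Ct^{-\nu}$ on $(0,2]$. If $0\le\nu<1/2$, then $\xi_n(f)=\Op(1)$, and in the unbiased case
\[
\xi_n(f)=-\int_0^1f'(t)\{e_n(t)-te_n(1)\}\,dt+\op(1).
\]
If $1/2\le\nu<1$, then $\xi_n(f)=\op(k^{\nu-1/2}\log k)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $T_1\le T_2\le\dots$ be the ordered values of $nU_i/k$. Almost surely, $X_{n-i+1,n}=Q_0(1-kT_i/n)$.

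\emph{Step 1: the $T_i$.} Apply Lemma \ref{lem:clt}(i) to the point masses on a grid of mesh $k^{-1/3}$. By monotonicity, $\sup_{t\le2}|N_n(t)/k-t|=\Op(k^{-1/3})$. Next apply it to $\sqrt k\,2^{-3j/4}\delta_{2^j/k}$, for $1\le2^j\le2k$. The squared seminorms are at most $C2^{-j/2}$, so
\[
\max_j2^{-3j/4}|N_n(2^j/k)-2^j|=\Op(1).
\]
Thus, for some $K=\Op(1)$, we have $N_n(t)\le K\max(kt,1)$ for $t\le1$, and $N_n(t)\ge kt/4$ for $K/k\le t\le2$. Also $\P(kT_1\le\epsilon)\le\epsilon$. It follows that the two bounds in (a) hold for $T_1,\dots,T_{k+1}$.

For fixed $y$, Lemmas \ref{lem:cov}(i) and \ref{lem:clt}(i) give $e_n(1+y/\sqrt k)=e_n(1)+\op(1)$. Moreover,
\[
\{\sqrt k(T_{k+1}-1)\le y\}=\{e_n(1+y/\sqrt k)+y\ge k^{-1/2}\}.
\]
Using finite grids of values $y$, as in Ghosh (1971), we get $\sqrt k(T_{k+1}-1)=-e_n(1)+\op(1)$.

\emph{Step 2: absorbing the bias.} For $i\le k+1$, let
\[
\zeta_i=T_i^{\gamma_0}\{(X_{n-i+1,n}-b_n)/\wt a_n-\phi(T_i)\}.
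\]
Then $|\zeta_i|=B_n(T_i)/\sqrt{kT_i}$, and $\max_i|\zeta_i|=\op(1)$ by Condition M and Step 1. Put $\wt T_i=T_i(1+\gamma_0\zeta_i)^{-1/\gamma_0}$. Then $X_{n-i+1,n}=b_n+\wt a_n\phi(\wt T_i)$ and, uniformly in $i$,
\begin{equation}\label{eq:bias}
|\log(\wt T_i/T_i)|\le\Op(1)\,B_n(T_i)/\sqrt i .
\end{equation}
Since $\phi(x)-\phi(y)=y^{-\gamma_0}\phi(x/y)$, the representation holds with $V_i=\wt T_i/\wt T_{k+1}$ and $s_n=\wt a_n\wt T_{k+1}^{-\gamma_0}$. Parts (a) and (b) follow from Step 1 and \eqref{eq:bias}.

\emph{Step 3: part (c).} The mean value theorem in $\log t$ gives
\begin{multline*}
\frac1{\sqrt k}\sum_{i\le k}\{f(V_i)-f(T_i)\}=-\sqrt k\log\wt T_{k+1}\Big\{\int_0^1tf'(t)\,dt+\op(1)\Big\}\\
+\Op(k^{\nu-1/2})\sum_{i\le k}i^{-\nu-1/2}B_n(T_i).
\end{multline*}
For $\nu<1/2$, the last term is $\Op(\sup B_n)$. For $\nu\ge1/2$ it is $\op(k^{\nu-1/2}\log k)$, because $\sum_iB_n(T_i)/i=\op(\log k)$ by Condition M.

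The sums $\sum_{i\le k}f(T_i)$ and $\sum_{T_i\le1}f(T_i)$ differ by $|N_n(1)-k|=\Op(\sqrt k)$ terms. These terms are uniformly $\op(1)$, as $f(1)=0$. Hence
\[
\sqrt k\Big\{\frac1k\sum_{i\le k}f(T_i)-\int_0^1f\Big\}=-\int_0^1f'(t)e_n(t)\,dt+\op(1).
\]
With Lemma \ref{lem:clt}, this proves the claims for $\nu<1/2$.

Now let $\nu\ge1/2$. Since $\E|e_n(t)|\le2\sqrt k\,t$, the integral over $(0,1/k)$ is $\Op(k^{\nu-1/2})$. Fix $q>0$ and split $[1/k,1]$ into at most $1+q^{-1}\log k$ intervals of logarithmic length at most $q$. On $[1/k,1]$ we have $|f'(t)|\le Ck^{\nu-1/2}t^{-3/2}$. By Lemma \ref{lem:cov}(i), the restriction $\mu$ of $f'(t)\,dt$ to any of these intervals satisfies
\[
\|\mu\|_n^2\le Ck^{2\nu-1}\Big\{q\int_0^qe^{x/2}R_0(e^{-x},1)\,dx+o(1)\Big\},
\]
uniformly over the intervals. By Lemma \ref{lem:cov}(iii), the integral is $o(q)$ as $q\to\infty$. Add the seminorms, then let $n\to\infty$ and $q\to\infty$. The restriction of $f'(t)\,dt$ to $[1/k,1]$ thus has seminorm $o(k^{\nu-1/2}\log k)$, and Lemma \ref{lem:clt}(i) completes the proof.
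\end{proof}

\subsection{Bounds for the likelihood}

From now on $\sigma$ is measured in units of $s_n$, unless stated otherwise. We write $\theta=(\gamma,\sigma)^\top$, $\theta_0=(\gamma_0,1)^\top$ and $Z_i=\phi(V_i)$. By Lemma \ref{lem:rep}(b), Condition P is unaffected by this change of units.

We use the classical reduction to the parameter $\varrho=\gamma/\sigma$ (Grimshaw, 1993), which also underlies the bounds of Zhou (2010) and Dombry et al.\ (2025). Let
\[
H(\varrho)=\frac1k\sum_{i\le k}\log(1+\varrho Z_i),\qquad G(\varrho)=\frac{H(\varrho)}\varrho,\qquad \chi(x)=x-1-\log x .
\]
The function $H$ is increasing, and $G$ is positive and decreasing. The log-likelihood is
\begin{equation}\label{eq:profile}
L_n(\theta)=\ell(\varrho)-\chi\big(G(\varrho)/\sigma\big),\qquad \ell(\varrho)=-\log G(\varrho)-H(\varrho)-1 .
\end{equation}
The set $\Theta_n$ becomes $\varrho_-\le\varrho\le\varrho_+$, where $1+\varrho_\pm Z_1=e^{\pm\log^2k}$. This interval contains $0$, and whp it contains $\gamma_0$, because $\log(1+\gamma_0Z_1)=-\gamma_0\log V_1=\Op(\log k)$. The function $\ell$ is continuous on it, so a maximiser exists.

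Put $u=\varrho-\gamma_0$ and $y(s)=(1-s^{\gamma_0})/\gamma_0$. Writing $\log(1+\varrho Z_i)/\varrho=\int_0^{Z_i}(1+\varrho z)^{-1}dz$ and substituting $z=\phi(s)$, we have
\begin{equation}\label{eq:G}
1+\varrho\phi(s)=s^{-\gamma_0}\{1+uy(s)\},\qquad G(\varrho)=\frac1k\sum_{i\le k}\int_{V_i}^1\frac{ds}{s\{1+uy(s)\}} .
\end{equation}
Let $f_1(t)=-\log t$ and $f_2(t)=\int_t^1y(s)\,ds/s$. Then $G_0:=G(\gamma_0)=\bar f_1=1+\Op(k^{-1/2})$. Finally, define
\[
d(u)=G_0-G(\gamma_0+u),\qquad \delta(u)=|u|+|d(u)|,\qquad \Lambda_n(u)=k\{\ell(\gamma_0+u)-\ell(\gamma_0)\},
\]
\[
I_n=\{u:\ \varrho_-\le\gamma_0+u\le\varrho_+,\ \delta(u)\le\epsilon\},\qquad
\mathcal V_n=\{\theta:\ u\in I_n,\ |\sigma/G(\varrho)-1|\le\epsilon\}.
\]

\begin{lem}\label{lem:edge}
If $\gamma_0>0$, then $H(\varrho_-)=\op(1)$. If $\gamma_0\le0$, then $\delta(\varrho_--\gamma_0)=\op(1)$, and this quantity is $\op(k^{-1/2})$ if $\gamma_0<-1/2$.
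\end{lem}

\begin{proof}
Let $\varrho_*=\min(\gamma_0,0)$, $u_-=\varrho_--\varrho_*$ and $x_i=Z_i/(1+\varrho_*Z_i)=\phi_{|\gamma_0|}(V_i)$. Whp, $-1/x_1<u_-\le0$ and $1+u_-x_i\ge e^{-\log^2k}$ for all $i$. By Lemma \ref{lem:rep}(a), whp $x_i/x_1\le\log V_i/\log V_1\le4/5$ for all $i>k^{1/4}$. Hence
\[
0\le H(\varrho_*)-H(\varrho_-)=-\frac1k\sum_i\log(1+u_-x_i)\le k^{-3/4}\log^2k+\frac1k\sum_i\{|u_-|x_i+C(u_-x_i)^2\}.
\]
If $\gamma_0\ne0$, then $|u_-|=\Op(k^{-|\gamma_0|})$ and, uniformly in $i$,
\[
|u_-|x_i\le(V_1/V_i)^{|\gamma_0|}\le\Op(1)\,i^{-|\gamma_0|}.
\]
So $H(\varrho_*)-H(\varrho_-)$ is $\op(1)$, and it is $\op(k^{-1/2})$ if $|\gamma_0|>1/2$. Since $G=H/\varrho$, the claims for $\gamma_0\neq0$ follow. If $\gamma_0=0$, then $|u_-|\log k\to1$ in probability. Dividing the first display by $|u_-|$ gives $G_0\le G(\varrho_-)\le G_0+\op(1)$.
\end{proof}

\begin{lem}[Global bound]\label{lem:global}
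For every small $\epsilon>0$ there is $c>0$ such that, whp,
\[
L_n(\theta)\le\ell(\gamma_0)-c\log\varpi(\theta)\qquad\text{for all }\theta\in\Theta_n\setminus\mathcal V_n .
\]
\end{lem}

\begin{proof}
\emph{Large $\varrho$.} We have $\phi(t)\ge c(1-t)$ on $(0,1]$. So, whp, $Z_i\ge c(1-i/k)$ for all $i\le k-2k^{3/4}$. For $0<\varrho\le\varrho_+$ we also have $1/\varrho\ge ce^{-\log^2k}$, which controls the remaining indices. Thus
\[
H(\varrho)-\log\varrho=\frac1k\sum_i\log(1/\varrho+Z_i)\ge-C .
\]
For a large constant $A$ and $A\le\varrho\le\varrho_+$, it follows that
\begin{equation}\label{eq:large}
\ell(\varrho)\le C-\log H(\varrho)\le C-\log(\log\varrho-C).
\end{equation}

\emph{Separation.} For $\varrho>\min(\gamma_0,0)$, and for $\varrho=\gamma_0$, Lemma \ref{lem:rep}(a) gives
\[
G(\varrho)\to G_\infty(\varrho)=\int_0^1\varrho^{-1}\log\{1+\varrho\phi(t)\}\,dt
\]
in probability. The limit is continuous, so by monotonicity the convergence is locally uniform. The limit $\ell_\infty(\varrho)$ of $\ell(\varrho)$ is the expected log-density of the GP law with parameter $(\varrho G_\infty,G_\infty)$, under the GP law with parameter $\theta_0$. By Jensen's inequality, $\ell_\infty(\varrho)<\ell_\infty(\gamma_0)=-1-\gamma_0$ for $\varrho\ne\gamma_0$.

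If $\gamma_0\le0$, Lemma \ref{lem:edge} shows that, whp, $\delta(u)>\epsilon$ forces $u\ge\epsilon'$ for a constant $\epsilon'>0$. If $\gamma_0>0$, it forces $|u|\ge\epsilon'$, and we must also control $\varrho\le\eta$ for small $\eta>0$. There,
\[
\ell(\varrho)\le-\log G(\eta)-H(\varrho_-)-1=-\log G_\infty(\eta)-1+\op(1),
\]
and $G_\infty(\eta)\uparrow1/(1-\gamma_0)_+>e^{\gamma_0}$ as $\eta\downarrow0$.

Together with \eqref{eq:large}, this shows that $\ell\le\ell(\gamma_0)-c$ on $\{\delta>\epsilon\}$, whp. On $\{\delta\le\epsilon\}$ we have $|\ell-\ell(\gamma_0)|\le C\epsilon$. As $\epsilon$ is arbitrary, $\sup\ell\le\ell(\gamma_0)+\op(1)$. By \eqref{eq:profile}, whp $L_n\le\ell(\gamma_0)-c$ on $\Theta_n\setminus\mathcal V_n$.

\emph{Growth.} Since $\gamma=H\sigma/G$ and $|\log x|\le2\chi(x)+2$,
\[
\log\varpi(\theta)\le C+2\chi(G/\sigma)+\log(2+|H|+G+|\log G|).
\]
We claim that the last logarithm is at most $C-\ell(\varrho)$. For $\varrho\ge A$, use $G\le H$, $|\log G|\le2H+C$ and \eqref{eq:large}. For $\varrho\le A$, use $G\ge c$ and $|H|\le C$, the latter by Lemma \ref{lem:edge}. As $\ell\le C$, we obtain $\log\varpi\le C-2L_n$ on $\Theta_n$. Outside $\mathcal V_n$, therefore,
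\[
\ell(\gamma_0)-L_n\ge\max\big(c,\tfrac12\log\varpi-C\big),
\]
which proves the lemma.
\end{proof}

\begin{lem}[Local bound]\label{lem:local}
Let $\mathcal D_n=\int_{I_n}e^{\Lambda_n(u)}du$. For every small $\epsilon>0$ there are $c,C>0$ such that $\mathcal D_n\ge k^{-C}$ whp and
\begin{equation}\label{eq:expmom}
\int_{I_n}e^{\Lambda_n(u)+ck\delta(u)^2}\,du=\Op(\mathcal D_n).
\end{equation}
\begin{itemize}
\item[(i)] Let $\gamma_0>-1/2$. Then, whp, $\Lambda_n(u)\le\Op(1)\sqrt k|u|-cku^2$ on $I_n$. Uniformly for $x=\sqrt k\,u/(1+\gamma_0)$ in a compact set, $u\in I_n$ whp, $\sqrt k\,d(u)=x+\op(1)$, and
\[
\Lambda_n(u)=\frac{2xx_n-x^2}{2(1+2\gamma_0)}+\op(1),
\]
where $x_n=(1+2\gamma_0)\{(1+\gamma_0)^2\xi_n(f_2)-(2+\gamma_0)\xi_n(f_1)\}$.
\item[(ii)] Let $\gamma_0\le-1/2$. There is $I_n^0\subset I_n$ with $\sup_{I_n^0}\delta=\op(k^{-1/2})$, such that $\Lambda_n<0$ on $I_n\setminus I_n^0$ whp, and the integral in \eqref{eq:expmom} over $I_n\setminus I_n^0$ is $\op(\mathcal D_n)$.
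\end{itemize}
\end{lem}

\begin{proof}
Put $g_0=1+\gamma_0$ and $g_n=\gamma_0+1/G_0=g_0+\Op(k^{-1/2})$. On $I_n$, writing $d=d(u)$,
\begin{equation}\label{eq:exp1}
\begin{split}
\Lambda_n(u)/k&=-\log(1-d/G_0)+\gamma_0d-uG_0+ud\\
&=g_nd-uG_0+ud+d^2/(2G_0^2)+O(|d|^3).
\end{split}
\end{equation}
Let $\wh F$ be the empirical distribution function of the $V_i$. By \eqref{eq:G}, $d=u\bar f_2-\psi$, where
\[
\psi=u^2P(u),\qquad P(u)=\int_{V_1}^1\frac{y(s)^2}{1+uy(s)}\,\frac{\wh F(s)}s\,ds .
\]
The function $P$ is nonnegative and decreasing.

\emph{A bound for $\gamma_0>-1$.} Here $\bar f_2\to1/g_0$ in probability, so $\psi\le C\delta$ on $I_n$, whp. With $S_n=g_n\bar f_2-G_0$, \eqref{eq:exp1} becomes
\begin{equation}\label{eq:exp2}
\Lambda_n(u)/k=uS_n-\{g_0+O(\delta)+\op(1)\}\psi+\{g_0^{-1}+\tfrac12g_0^{-2}+O(\delta)+\op(1)\}u^2 ,
\end{equation}
uniformly on $I_n$. On this set $P(u)\ge P(\epsilon)$, and $P(\epsilon)\to\int_0^1y^2/(1+\epsilon y)$ in probability. As $\epsilon\downarrow0$, the limit increases to $\int_0^1y^2$. This is infinite if $\gamma_0\le-1/2$. Otherwise it equals $2/\{g_0(1+2\gamma_0)\}$, and
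\[
g_0\int_0^1y^2-g_0^{-1}-\tfrac12g_0^{-2}=\frac1{2g_0^2(1+2\gamma_0)}>0 .
\]
Hence for small $\epsilon$, whp, on $I_n$,
\begin{equation}\label{eq:upper}
\Lambda_n(u)/k\le|uS_n|-c(u^2+\psi),\qquad u^2+\psi\ge c\,\delta(u)^2 .
\end{equation}

\emph{Case 1: $\gamma_0>-1/2$.} Here $y(s)\le Cs^{-\nu}$ for some $\nu<1/2$. Lemma \ref{lem:rep}(c) gives
\[
\sqrt kS_n=g_0\xi_n(f_2)-(1+1/g_0)\xi_n(f_1)+\op(1)=\Op(1).
\]
For $u=O(k^{-1/2})$ we have $|u|y(V_1)=\op(1)$. So, uniformly, $\gamma_0+u\in[\varrho_-,\varrho_+]$ whp and $P(u)=\int_0^1y^2+\op(1)$. Now (i) follows from \eqref{eq:exp2} and \eqref{eq:upper}. The local expansion gives $1/\mathcal D_n=\Op(\sqrt k)$. By \eqref{eq:upper}, the integral in \eqref{eq:expmom} is $\Op(k^{-1/2})$ for small $c$.

In the remaining cases it is enough to prove (ii) and the lower bound for $\mathcal D_n$, since these imply \eqref{eq:expmom}.

\emph{Case 2: $\gamma_0=-1/2$.} Now $y(s)=2(s^{-1/2}-1)$. Lemma \ref{lem:rep} gives $S_n=\op(k^{-1/2}\log k)$ and $P(0)=\Op(\log k)$. By \eqref{eq:exp2}, $\Lambda_n(u)=\op(1)$ uniformly for $0\le u\le1/(\sqrt k\log k)$. Thus $\mathcal D_n\ge1/(2\sqrt k\log k)$ whp.

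Choose $\eta_n\to0$ so slowly that $\eta_n\ge(\log k)^{-1/4}$ and $S_n=\op(\eta_nk^{-1/2}\log k)$. Let $I_n^0=\{u\in I_n:|u|\le\eta_n/\sqrt k\}$. On this set $|u|y(V_1)=\op(1)$, so whp $|d|\le2|u|\bar f_2$ by \eqref{eq:G}. Hence $\sup_{I_n^0}\delta=\op(k^{-1/2})$.

Whp, $\wh F(s)\ge s/2$ for all $s\in[4k^{-1/4},1]$, and therefore $P(k^{-1/4})\ge c\log k$. Consider $u\in I_n\setminus I_n^0$.
\begin{itemize}
\item If $|u|\le k^{-1/4}$, then $|uS_n|=\op(\psi)$ and $k\psi\ge c\eta_n^2\log k$.
\item If $|u|>k^{-1/4}$, then $|uS_n|=\op(u^2)$ and $ku^2\ge\sqrt k$.
\end{itemize}
In both cases the estimates are uniform, and \eqref{eq:upper} yields $\Lambda_n(u)\le-2ck\delta(u)^2-c\sqrt{\log k}$ for a smaller $c$. Since $\delta(u)\ge|u|$, the integral over $I_n\setminus I_n^0$ is at most $Ck^{-1/2}e^{-c\sqrt{\log k}}=\op(\mathcal D_n)$.

\emph{Case 3: $\gamma_0<-1/2$.} Put $g=-\gamma_0$. For $0\le u\le k^{-g-2}$ we have $0\le d\le u\bar f_2=\Op(k^{-2})$, so $\Lambda_n(u)=\op(1)$ by \eqref{eq:exp1}. Thus $\mathcal D_n\ge k^{-g-2}/2$ whp. Fix $\varsigma$ with $1/2<\varsigma<\min(g,2/3)$, and let
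\[
I_n^0=\{u\in I_n:\ u\le0\ \text{ or }\ \delta(u)\le k^{-\varsigma}\}.
\]
By Lemma \ref{lem:edge} and monotonicity, $\sup_{I_n^0}\delta=\op(k^{-1/2})$. It remains to find $c,\eta>0$ such that, whp,
\begin{equation}\label{eq:goal}
\Lambda_n(u)\le-ck\delta(u)^2-k^\eta\qquad\text{on }I_n\setminus I_n^0 .
\end{equation}
On this set $u>0$, $d\ge0$ and $\delta>k^{-\varsigma}$.

Suppose that $g<1$. Then $u\ge c\delta\ge ck^{-\varsigma}$, so $ku^{1/g}\to\infty$ uniformly. On $[u^{1/g},2u^{1/g}]$ we have $y\asymp1/u$, and $s/\wh F(s)=\Op(1)$ uniformly, by Lemma \ref{lem:rep}(a). Hence $u^{1/g}/\psi=\Op(1)$ uniformly. Lemma \ref{lem:rep}(c) gives $S_n=\op(k^{g-1}\log k)$, and so
\[
|uS_n|/\psi=\op\big(k^{-(1-g)(1-\varsigma/g)}\log k\big)=\op(1).
\]
Now \eqref{eq:upper} gives \eqref{eq:goal} for any $\eta<1-\varsigma/g$.

Suppose that $g=1$. Since $uy/(1+uy)\le(uy)^{2/3}$, \eqref{eq:G} and Lemma \ref{lem:rep}(a) give $d\le Cu^{2/3}$ whp. Thus $u\ge c\delta^{3/2}$. For small $\epsilon$, \eqref{eq:exp1} gives
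\[
\Lambda_n(u)/k\le\Op(k^{-1/2})\delta-c\delta^{3/2}+C\delta^2\le-c\delta^{3/2}/2
\]
whp, because $\delta^{1/2}>k^{-1/3}$.

Suppose finally that $g>1$. Then $g_n\to1-g<0$, and \eqref{eq:exp1} gives $\Lambda_n(u)/k\le-c\delta\le-c\delta^{3/2}$ directly. In these last two cases \eqref{eq:goal} holds for any $\eta<1-3\varsigma/2$.
\end{proof}

\subsection{Proofs of the results of Section \ref{sec:back}}

\begin{proof}[Proof of Theorem \ref{th:mle}]
The matrix $\Sigma_0$ has a positive first entry and determinant $g^4(\omega_0^2-\omega_1^2)$. It is therefore positive definite, by Lemma \ref{lem:cov}(iii).

By \eqref{eq:profile} and Lemma \ref{lem:global}, whp any maximiser lies in $\mathcal V_n$ and satisfies $\sigma=G(\varrho)$ and $\Lambda_n(u)\ge0$. By Lemma \ref{lem:local}, it has $x=x_n+\op(1)$ if $\gamma_0>-1/2$, and $u\in I_n^0$ otherwise. Set $x_n=0$ in the latter case. Since $\sigma=G_0-d(u)$ and $\gamma=(\gamma_0+u)\sigma$, the maximiser satisfies, in units of $s_n$,
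\begin{equation}\label{eq:Delta}
\sqrt k(\theta-\theta_0)=\Delta_n+\op(1),\qquad \Delta_n=\xi_n(f_1)\binom{\gamma_0}1+x_n\binom1{-1}.
\end{equation}
With Lemma \ref{lem:rep}(b), this proves $\sqrt k$-consistency. In the unbiased case,
\[
\sqrt k(\wh\theta_n-\theta_0)=\Delta_n+\gamma_0e_n(1)e_2+\op(1).
\]
Up to $\op(1)$, each coordinate is of the form $e_n(\mu)$. The vector is therefore asymptotically centred normal, by Lemma \ref{lem:clt}(ii) and the Cram\'er--Wold device.

To compute the covariance we use the transformation of Lamperti (1962). The kernel $R_0(s,t)/\sqrt{st}$ is continuous, positive semidefinite and a function of $s/t$. By Bochner's theorem,
\[
R_0(s,t)=\int s^zt^{\bar z}\,\mathfrak m(d\lambda),\qquad z=\tfrac12+\mathrm i\lambda,
\]
for a finite measure $\mathfrak m$. Call $\int t^z\mu(dt)$ the \emph{symbol} of $e_n(\mu)$. Limiting covariances are then inner products of symbols in $L^2(\mathfrak m)$.

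The symbol of $e_n(1)$ is $1$, that of $\xi_n(f_1)$ is $\mathsf b=(1-z)/z$, and that of $\xi_n(f_2)$ is $\{z(z+\gamma_0)\}^{-1}-(1+\gamma_0)^{-1}$ when $\gamma_0>-1/2$. Hence $x_n$ has symbol
\begin{equation}\label{eq:X}
\mathsf x=(1+2\gamma_0)_+\frac{(1-z)^2}{z(z+\gamma_0)},
\end{equation}
read as $0$ if $\gamma_0\le-1/2$. With $g=\max(1+\gamma_0,-\gamma_0)$, the symbol of the whole vector is
\[
(\gamma_0\mathsf b+\mathsf x,\ \mathsf b-\mathsf x+\gamma_0)=\mathsf u\,(g\mathsf b,\ g-\mathsf b),\qquad
\mathsf u=\begin{cases}(1+\gamma_0-z)/(z+\gamma_0),&\gamma_0>-1/2,\\-1,&\gamma_0\le-1/2.\end{cases}
\]
Since $\bar z=1-z$, we have $|\mathsf u|=|\mathsf b|=1$. Also $\int1\,d\mathfrak m=\omega_0$ and $\int\mathsf b\,d\mathfrak m=\omega_1$. This gives \eqref{eq:Sigma}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:var}]
Let $N^{(j)}(t)$ count the indices $i$ in block $j$ with $U_i\le kt/n$, and put $\wt R(s,t)=k^{-1}\sum_jN^{(j)}(s)N^{(j)}(t)$. By Lemma \ref{lem:cov}(i), $\E\wt R(s,t)\to R_0(s,t)$. By the Cauchy--Schwarz inequality, $\E\wt R(s,2)\le C\sqrt s$.

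Delete the blocks with $N^{(j)}(2)>L^2$. By Lemma \ref{lem:cov}(ii), this changes $\wt R$ by at most $\varepsilon(L)+o(1)$ in mean. Group the blocks into runs of $\lceil r/m\rceil$, the last run possibly shorter. After the deletion, a run contributes at most $L^2/k$ times its number of exceedances at level $t=2$. By Lemma \ref{lem:cov}(i), the second moments of the contributions sum to $O(1/k+(r+m)/n)=o(1)$. Applying \eqref{eq:VR} to the odd and even runs, and letting $L\to\infty$, we get $\wt R(s,t)=R_0(s,t)+\op(1)$.

The count $\wh N_j(t)$ corresponds to the indices with $nU_i/k<T_{\lfloor kt\rfloor+1}$. By monotonicity and Step 1 of Lemma \ref{lem:rep}, $\wh R_n\to R_0(\cdot,1)$ uniformly on $[0,1]$, in probability. For $t<1/k$, $\wh R_n(t)=0$. For $t\ge1/k$, $\wh R_n(t)\le\wt R(\min(Kt,2),2)$ on an event whose probability is close to one when the constant $K$ is large. On that event, $\int_0^\eta t^{\gamma-1}\wh R_n(t)\,dt$ has expectation at most $C\sqrt K\eta^{\gamma+1/2}$. Letting $\eta\downarrow0$ proves the integral statement. The last claim follows from it and Theorem \ref{th:mle}.
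\end{proof}

\subsection{Proofs of the results of Section \ref{sec:bayes}}

\begin{proof}[Proof of Proposition \ref{pr:naive} and Theorem \ref{th:main}]
\emph{Step 1: moments.} Put $z=\sqrt k\{\sigma/G(\varrho)-1\}$. By \eqref{eq:profile}, on $\mathcal V_n$ the posterior density of $(u,z)$ is proportional to
\begin{equation}\label{eq:prod}
e^{\Lambda_n(u)}\times\exp\big\{-k\chi\big(1/(1+z/\sqrt k)\big)\big\}\times\bar\pi_n(\theta)\,\sigma G(\varrho).
\end{equation}
For small $\epsilon$, the second factor is at most $e^{-z^2/4}$, and it tends to $e^{-z^2/2}$ locally uniformly. On $\mathcal V_n$,
\[
\|\theta-\theta_0\|\le C\{\delta(u)+|z|/\sqrt k+|G_0-1|\}.
\]
So whp the third factor lies in $[1/2,2]$, and it tends to one uniformly on shrinking neighbourhoods of $\theta_0$. By \eqref{eq:expmom}, for small $M>0$,
\[
\int_{\mathcal V_n}e^{Mk\|\theta-\theta_0\|^2}\,d\Pi_n=\Op(1).
\]
The same description gives $\int_{\mathcal V_n}e^{k\{L_n-\ell(\gamma_0)\}}\bar\pi_n\,d\theta\ge c\,\mathcal D_n/\sqrt k\ge k^{-C}$ whp. Lemma \ref{lem:global} and Condition P therefore give, whp,
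\[
\int_{\Theta_n\setminus\mathcal V_n}\varpi^{ck/2}\,d\Pi_n\le k^C\,2^{d_0-ck/2}\int\bar\pi_n\varpi^{-d_0}\,d\theta=\op(1).
\]
In particular, $\Pi_n$ is whp well defined. Since $1+\|\theta-\theta_0\|^2\le\varpi^C$, we conclude that, for small $M$,
\begin{equation}\label{eq:mom}
\int(1+\|\theta-\theta_0\|^2)^{Mk}\,d\Pi_n=\Op(1).
\end{equation}
By \eqref{eq:adj}, \eqref{eq:cal} and Theorem \ref{th:mle}, whp $\|\theta^\star-\theta_0\|\le C\{\|\theta-\theta_0\|+|N|/\sqrt k\}+\Op(k^{-1/2})$. Thus
\[
1+\|\theta^\star-\theta_0\|^2\le(1+\|\theta-\theta_0\|^2)^{C}\exp\{(CN^2+\Op(1))/k\}.
\]
Part 1 follows from \eqref{eq:mom} with a smaller $M$, together with Markov's inequality.

\emph{Step 2: the shape of the posterior.} Let $h=\sqrt k(\theta-\theta_0)$, which is tight under $\Pi_n$ by \eqref{eq:mom}. Let $h'=\sqrt k\wh A_n^{-1}(\vartheta-\wh\vartheta_n)$. By \eqref{eq:Delta}, $h'$ is the image of $h-\Delta_n$ under an affine map whose coefficients tend in probability to those of the identity.

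Suppose that $\gamma_0>-1/2$. By Lemma \ref{lem:local}(i), uniformly for $h$ in compact sets,
\[
h-\Delta_n=z\binom{\gamma_0}1+(x-x_n)\binom1{-1}+\op(1).
\]
The two vectors are linearly independent. Up to an additive constant and a uniform $\op(1)$ term, the log-density of $h$ is
\[
-\frac{z^2}2-\frac{(x-x_n)^2}{2(1+2\gamma_0)}=-\frac12(h-\Delta_n)^\top J_0^{-1}(h-\Delta_n)+\op(1).
\]
With tightness, this shows that the law of $h'$ tends to $\cN(0,J_0)$ in total variation. As $J_0$ is nonsingular, it follows that
\begin{equation}\label{eq:tv}
\text{the law of } h'+\wh\kappa_nNe_2\ \text{ tends to }\ \cN(0,J_0+\kappa^2e_2e_2^\top)\ \text{ in total variation.}
\end{equation}

Suppose now that $\gamma_0\le-1/2$. By \eqref{eq:prod}, Step 1 and Lemma \ref{lem:local}(ii), the posterior of $(u,z)$ is within $\op(1)$, in total variation, of a product measure. Its first factor is carried by $I_n^0$ and its second is $\cN(0,1)$. Given $u$, the vector $\theta=(1+z/\sqrt k)G(\varrho)(\varrho,1)^\top$ is affine in $z$. Hence $h'=\mathsf m_n(u)+z\,\mathsf v_n(u)$, where $\mathsf m_n(u)\to0$ and $\mathsf v_n(u)\to(\gamma_0,1)^\top$ in probability, uniformly on $I_n^0$. This completes the proof of Proposition \ref{pr:naive}.

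Under the product measure and given $u$, the vector $h'+\wh\kappa_nNe_2$ is Gaussian. Its mean and covariance converge, uniformly in $u$, to $0$ and $J_0+\kappa^2e_2e_2^\top$. The last matrix is nonsingular by \eqref{eq:cal}, so the conditional laws converge uniformly in total variation. Averaging over $u$ proves \eqref{eq:tv} in this case too.

Finally,
\[
\sqrt k(\theta^\star-\wh\theta_n)=A_0^{-1}\wh A_n\wh C_n(h'+\wh\kappa_nNe_2),\qquad A_0^{-1}\wh A_n\wh C_n=C_0+\op(1).
\]
Part 2 now follows from \eqref{eq:tv} and \eqref{eq:cal}.

\emph{Step 3: coverage.} By part 1, the fourth posterior moment of $\sqrt k\|\theta^\star-\theta_0\|$ is $\Op(1)$. With part 2, this gives
\[
\sqrt kA_0^{-1}(\wt\mu_n-\wh\vartheta_n)=\op(1),\qquad kA_0^{-1}\wt\Omega_nA_0^{-1}=\Sigma_0+\op(1).
\]
By part 2, the marginal quantiles of $\sqrt k(\theta^\star-\wh\theta_n)$ also converge in probability to those of $\cN(0,\Sigma_0)$. Part 3 follows from Theorem \ref{th:mle} and Slutsky's lemma.
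\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sharp}]
We use a stochastic volatility model, of the kind studied by Kulik and Soulier (2011), driven by long episodes. Choose $0<\upsilon<b/2$ with $\zeta>2(b-\upsilon)/(1+b)$. Let $(L_s)_{s\in\mathbb Z}$ be independent with $\P(L_s\ge j)=j^{-1-b}$ for $j\ge1$. Let $(\xi_i)$ be independent uniform variables, independent of $(L_s)$. Put
\[
\Gamma_i=\sum_sL_s^\upsilon\,\one\{s\le i<s+L_s\}\ge1,\qquad X_i=\Gamma_i/\xi_i .
\]

\emph{The conditions.} With probability $1-O(l^{-b})$, no episode $[s,s+L_s)$ with $s\le0$ contains $l$. On this event, $(X_i)_{i\ge l}$ coincides with a sequence that is independent of $(X_i)_{i\le0}$. Hence $\beta(l)=O(l^{-b})$.

We have $\mathrm{Var}\,\Gamma_1\le\E L_1^{1+2\upsilon}<\infty$. Put $\mu=\E\Gamma_1$. Then $\P(X_1>x)=\mu/x+O(x^{-2})$ and $\P(X_1>x,X_{1+i}>x)\le\E\Gamma_1^2/x^2$. So D(b) and D(c) hold with $R_i=0$ and $\rho_i=0$. Also $Q_0(1-v)=\mu/v+O(1)$. Taking $a_n=\wt a_n=b_n=\mu n/k$ gives $\sup B_n=O(k^{3/2}/n)\to0$.

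\emph{The estimator.} The number of episodes covering a given time has exponential moments, so its maximum over $[1,n]$ is $\Op(\log n)$. The longest episode meeting $[1,n]$ has length $\Op(n^{1/(1+b)})$. Since $\upsilon/(1+b)<1/3<1-\zeta$, we get $\max_{i\le n}\Gamma_i=\op(n/k)$.

Condition on $(\Gamma_i)$, and put $W_n=\sum_{i\le n}\Gamma_i\ge n$. For $x\ge\max_i\Gamma_i$, the number of observations above $x$ has mean $W_n/x$ and a smaller variance. Hence
\[
X_{n-k,n}=(W_n/k)\{1+\Op(k^{-1/2})\}.
\]
Given which observations exceed $n/(2k)$, whp these observations are independent and exactly Pareto, and there are more than $k$ of them. Up to $o(1)$ in total variation, the ratios $E_i/X_{n-k,n}$ therefore have the same joint law as for an independent standard Pareto sample. For such a sample, $s_n=X_{n-k,n}$. By scale equivariance, \eqref{eq:Delta} and \eqref{eq:mom},
\[
\wh\sigma_n=(W_n/k)\{1+\Op(k^{-1/2})\},
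\]
and $\sqrt k\wh A_n^{-1}(\vartheta^\star-\wh\vartheta_n)$ is tight under $\Pi_n^\star$. Both claims will follow if $W_n-n\mu$ is not $\Op(n/\sqrt k)$.

\emph{Failure of tightness.} Write $W_n=\sum_s\Xi_s$, where $\Xi_s$ is $L_s^\upsilon$ times the number of integers in $[s,s+L_s)\cap[1,n]$. The $\Xi_s$ are independent. Let primes denote an independent copy. If $W_n-n\mu=\Op(n/\sqrt k)$, then L\'evy's inequality for symmetric summands gives $\max_s|\Xi_s-\Xi_s'|=\Op(n/\sqrt k)$.

However, with probability bounded away from zero, some $s\in[1,n/2]$ has $L_s\ge n^{1/(1+b)}$ and $L_s'=1$. Then $\Xi_s-\Xi_s'\ge n^{(1+\upsilon)/(1+b)}-1$. By the choice of $\upsilon$, this is of larger order than $n/\sqrt k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:q}]
By Theorem \ref{th:mle}, the first definition of $\mathscr Q$ is used whp if $\gamma_0>-1/2$, and the second otherwise.

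1. In the notation of Lemma \ref{lem:rep}, $b_n+\wt a_n\phi(p)=X_{n-k,n}+s_n\phi(p/\wt T_{k+1})$. Moreover,
\[
\phi(p/\wt T_{k+1})-\phi(p)=\Op(p^{-\gamma_0}/\sqrt k)=\op(q_n/\sqrt k).
\]
We have $\phi(p)/q_n\to(-\gamma_0)_+$. Since $\log p=o(\sqrt k)$, we also have $\partial_\gamma\phi_\gamma(p)/q_n\to1$ uniformly for $\gamma-\gamma_0=O(k^{-1/2})$. So, uniformly for bounded $h=\sqrt k(\theta-\theta_0)$,
\[
\frac{\sqrt k}{s_nq_n}\{X_{n-k,n}+s_n\sigma\phi_\gamma(p)-Q_0(\tau_E)\}=\mathsf w^\top h+\op(1),\qquad \mathsf w=(1,(-\gamma_0)_+)^\top .
\]
Under $\Pi_n$, $\mathsf w^\top h$ is asymptotically $\cN(\mathsf w^\top\Delta_n,\mathsf w^\top J_0\mathsf w)$. Its centre $\mathsf w^\top\Delta_n$ corresponds to $\wh Q_n$ and is asymptotically centred normal. It suffices to show that $\wh\Upsilon_n$ tends to the ratio of the sampling variance to the posterior variance.

If $\gamma_0\ge0$, the ratio is $\omega_0=\Upsilon(0,R_0(\cdot,1))$. If $\gamma_0<0$, then $\mathsf w^\top\Delta_n=(1+\gamma_0)x_n$ and $\mathsf w^\top J_0\mathsf w=(1+\gamma_0)^2(1+2\gamma_0)$. By \eqref{eq:X}, the ratio is
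\[
(1+2\gamma_0)\int\frac{|z|^2}{|z+\gamma_0|^2}\,d\mathfrak m=\Upsilon(\gamma_0,R_0(\cdot,1)).
\]
Here we used $|z|^2=|z+\gamma_0|^2-\gamma_0(1+\gamma_0)$ and
\[
\int_0^1t^{\gamma_0-1}R_0(t,1)\,dt=(\tfrac12+\gamma_0)\int|z+\gamma_0|^{-2}\,d\mathfrak m .
\]
Consistency of $\wh\Upsilon_n$ follows from Proposition \ref{pr:var}.

2. Put $g=-\gamma_0$ and $x_E=\sup\{x:F_0(x)<1\}$. The function $v\mapsto x_E-Q_0(1-v)$ is monotone and regularly varying at zero with index $g$ (de Haan and Ferreira, 2006, Corollary 1.2.10). Condition M at $t=1/k$ and $t=2/k$ gives
\[
Q_0(1-1/n)-Q_0(1-2/n)\sim a_nk^{-g}(2^g-1)/g .
\]
Hence $x_E-Q_0(1-x/n)=a_nk^{-g}\{x^g/g+o(1)\}$, locally uniformly in $x\ge0$. Therefore
\[
\frac{Q_0(\tau_E)-X_{n,n}}{a_nk^{-g}}\stackrel d\to\frac{(\mathcal E/\eta_0)^g-c_E^g}g .
\]
By \eqref{eq:mom}, under $\Pi_n$ both $k^{\gamma-\gamma_0}$ and the ratio of the scale parameter to $a_n$ tend to one. The conditional law of $(\mathscr Q-X_{n,n})/(a_nk^{-g})$ thus converges, in probability, to the same continuous law. The claim follows.
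\end{proof}

\begin{proof}[Proof of Theorem \ref{th:res}]
In Step 2 of Lemma \ref{lem:rep}, define $\zeta_i$ with $\wh X_{n-i+1,n}$ in place of $X_{n-i+1,n}$. By \eqref{eq:res} and Step 1 of that proof, $|\zeta_i|\le\{B_n(T_i)+\op(1)\}/\sqrt{kT_i}$, uniformly in $i$. The rest of the proof is unchanged, so Lemma \ref{lem:rep} holds for the residual excesses. The proofs of Theorems \ref{th:mle} and \ref{th:main} use the excesses only through that lemma.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Carl, D.~L., Padoan, S.~A. and Rizzelli, S. (2025). Accurate Bayesian inference for tail risk extrapolation in time series. arXiv:2510.14637.

Chandler, R.~E. and Bate, S. (2007). Inference for clustered data using the independence loglikelihood. \emph{Biometrika} 94, 167--183.

Coles, S. (2001). \emph{An Introduction to Statistical Modeling of Extreme Values}. Springer.

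Davison, A.~C., Padoan, S.~A. and Stupfler, G. (2023). Tail risk inference via expectiles in heavy-tailed time series. \emph{J. Bus. Econom. Statist.} 41, 876--889. Numbering as in arXiv:2004.04078.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

Dombry, C., Padoan, S.~A. and Rizzelli, S. (2025). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720.

Drees, H. (2003). Extreme quantile estimation for dependent data, with applications to finance. \emph{Bernoulli} 9, 617--657.

Drees, H., Ferreira, A. and de Haan, L. (2004). On maximum likelihood estimation of the extreme value index. \emph{Ann. Appl. Probab.} 14, 1179--1201.

Ghosh, J.~K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} 42, 1957--1961.

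Grimshaw, S.~D. (1993). Computing maximum likelihood estimates for the generalized Pareto distribution. \emph{Technometrics} 35, 185--191.

Kulik, R. and Soulier, P. (2011). The tail empirical process for long memory stochastic volatility sequences. \emph{Stochastic Process. Appl.} 121, 109--134.

Kulik, R., Soulier, P. and Wintenberger, O. (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. \emph{Stochastic Process. Appl.} 129, 4209--4238.

Lamperti, J. (1962). Semi-stable stochastic processes. \emph{Trans. Amer. Math. Soc.} 104, 62--78.

Ribatet, M., Cooley, D. and Davison, A.~C. (2012). Bayesian inference from composite likelihoods, with an application to spatial extremes. \emph{Statist. Sinica} 22, 813--845.

Rootz\'en, H., Leadbetter, M.~R. and de Haan, L. (1998). On the distribution of tail array sums for strongly mixing stationary sequences. \emph{Ann. Appl. Probab.} 8, 868--885.

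Shaby, B.~A. (2014). The open-faced sandwich adjustment for MCMC using estimating functions. \emph{J. Comput. Graph. Statist.} 23, 853--876.

Smith, R.~L. (1985). Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika} 72, 67--90.

Volkonskii, V.~A. and Rozanov, Yu.~A. (1959). Some limit theorems for random functions I. \emph{Theory Probab. Appl.} 4, 178--197.

Zhou, C. (2010). The extent of the maximum likelihood estimator for the extreme value index. \emph{J. Multivariate Anal.} 101, 971--983.
\par}

\end{document}
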